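# Garbage Collection for Symbolic Factual Change in DEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symbolic updates in Dynamic Epistemic Logic (DEL) add event variables and copies of modified propositions. We ask how many extra variables are needed to preserve all formulas over the original vocabulary. For two or more agents, we determine the worst-case growth for every choice of boolean constraints in preconditions and connectives in postconditions, with constants allowed. We do so for observational variables, for false beliefs as in the Sally-Anne task, and for arbitrary relations. The answer is always bounded, logarithmic or linear in the number of updates. With observational variables and a one-state start, no extra variable is ever needed exactly when the constraints and connectives are affine.

## 1 Introduction

A symbolic model checker for DEL describes Kripke models by boolean formulas [2]. The *transformers* of Gattinger [10] do the same for action models with postconditions. Each update adds variables that name the event, and a copy $p^\circ$ of every proposition $p$ that is overwritten. The vocabulary therefore keeps growing, even if all our questions concern the original vocabulary $V$. Lemma 1 of [10] removes a variable whose value is fixed by the state law, and further minimization is left open there.

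In this paper we ask which connectives a transformer may use if its garbage is to be collectable. We call the number of variables outside $V$ that remain after the best possible re-encoding the *overhead*. The language cannot refer to the past, so one might expect the overhead to be small. In fact a single connective can decide the matter.

**Example 1.** Initially it is common knowledge that $p$ is false. In each round, agent $a$ privately tosses a coin $x$, agent $b$ privately tosses a coin $y$, and $p$ is overwritten by one of the two outputs of a full adder:
$$p := p\oplus x\oplus y \qquad\text{or}\qquad p := \mathrm{majority}(p,x,y).$$
Both transformers produce $3k$ extra variables in $k$ rounds. With the sum bit all of them can be removed. With the carry bit the overhead is exactly $2k$, because higher-order knowledge about the present value of $p$ determines every coin that was ever tossed (Example 2).

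Our main result, Theorem 3, locates the boundary between these behaviours. A *signature* lists the boolean constraints allowed in preconditions and the connectives allowed in postconditions. Constants are always available. We combine signatures with the three kinds of observation that occur in [10]: observational variables (*plain*), Sally's false assumption about an event (*oblivious*), and arbitrary relations. For at least two agents, the worst-case overhead after $k$ updates drawn from a finite set of transformers is as follows.

| Signature | plain | oblivious | arbitrary |
|---|---|---|---|
| separable | bounded | bounded | logarithmic |
| binary, not separable | bounded | bounded | linear |
| affine, neither binary nor separable | bounded | linear | linear |
| all others | linear | linear | linear |

*Table 1. Growth of the overhead.*

Affine signatures use only exclusive or. Binary ones only copy, negate and compare single bits. Separable ones form four explicit families in which different events cannot constrain each other (Definition 5).

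The affine case is also an algorithm. On affine structures with plain observations, all garbage can be removed in polynomial time per update, even for certain preconditions of arbitrary modal depth (Theorem 1). This gives a class of epistemic planning problems in PSPACE. Theorem 2 gives a converse for S5 that does not depend on syntax.

Section 2 recalls the framework and Section 3 defines overhead and signatures. Sections 4 and 5 contain the upper bounds and Section 6 the lower bounds. We assemble the classification in Section 7 and discuss related work in Section 8.

**Definition 1 (Languages and Notation).** The finite set $I$ of agents contains two different agents $a$ and $b$. Let $\mathcal L_B(V)$ be the boolean language over $V$, including $\top$ and $\bot$. The language $\mathcal L(V)$ adds $\Box_i$ and its dual $\Diamond_i$ for $i\in I$. Primes mark a second copy of the variables. We view an assignment both as a set of true variables and as a vector over $\mathbb F_2$, with addition $\oplus$. Up to equivalence, a boolean function is

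- *unary* if it is a literal or a constant;
- a *parity* if it is an exclusive or of variables and constants;
- an *AND-function* if it is a conjunction of variables and constants, and an *OR-function* if it is a disjunction of these;
- an *affine constraint* if it is a conjunction of parities. It has *width $m$* if the parities can be chosen with at most $m$ variables each.

Affine constraints are systems of linear equations. Their solution sets are the affine subspaces and the empty set, and are closed under $s\oplus t\oplus u$.

## 2 Belief Structures and Transformers

The notions in this section are from [2, 10].

**Definition 2.** A *belief structure* $\mathcal F=(U,\theta,\Omega)$ consists of a finite vocabulary $U$, a state law $\theta\in\mathcal L_B(U)$ and observations $\Omega_i\in\mathcal L_B(U\cup U')$. Its *states* are the assignments satisfying $\theta$. For states $s,t$ we write $sR_it$ if $s\cup t'\vDash\Omega_i$, and we let $R_i(s):=\{t\mid sR_it\}$. Formulas are evaluated in the resulting Kripke model.

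A *scene* $(\mathcal F,s)$ also specifies an actual state. A state is *reachable* if a path along the relations leads to it from $s$. We write $\equiv_V$ for agreement on all of $\mathcal L(V)$.

All structures are finite, so $\equiv_V$ coincides with bisimilarity with respect to $V$ [4].

**Definition 3.** A *transformer* $\mathcal X=(V^+,\theta^+,V_-,\theta_-,\Omega^+)$ for $V$ consists of

- a finite set $V^+$ of fresh event variables,
- an *event law* $\theta^+\in\mathcal L(V\cup V^+)$,
- a set $V_-\subseteq V$ with *change laws* $\theta_-(p)\in\mathcal L_B(V\cup V^+)$ for $p\in V_-$,
- observations $\Omega_i^+\in\mathcal L_B(V^+\cup {V^+}')$.

We write change laws as $p:=\theta_-(p)$, and read $\theta_-(p)$ as $p$ for $p\notin V_-$. An *event* $(\mathcal X,x)$ has $x\subseteq V^+$. It is *executable* at a state if $\theta^+$ holds there after the event variables are replaced by their values in $x$.

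The observations are *plain* if each $\Omega_i^+$ is a conjunction of formulas $q\leftrightarrow q'$, read as "$i$ observes $q$". They are *oblivious* if conjuncts $q'$ and $\neg q'$ may also occur, read as "$i$ assumes $q$" and "$i$ assumes $\neg q$".

If $\mathcal F$ has vocabulary $U\supseteq V$, then $\mathcal F\times\mathcal X$ has vocabulary $U\cup V^+\cup V_-^\circ$. We only need the following description of it, from the proof of Theorem 2 in [10].

1. Its states correspond to the pairs $(s,x)$ with $x$ executable at $s$.
2. We have $(s,x)R_i(t,y)$ iff $sR_it$ and $x\cup y'\vDash\Omega_i^+$.
3. A proposition $p\in V$ holds at $(s,x)$ iff $s\cup x\vDash\theta_-(p)$.

The actual state of $(\mathcal F,s)\times(\mathcal X,x)$ is $(s,x)$. This is product update [3], so it respects $\equiv_V$.

A *run* of length $k$ applies $k$ executable events for $V$ to an initial scene with vocabulary $U_0\supseteq V$, using fresh variables at each step. The states of the result are the *histories* $(w,x_1,\dots,x_k)$, where $w$ is an initial state. They are related componentwise.

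Suppose the event laws are boolean. By substituting earlier change laws into later formulas, we express each event law and each *final value* of a proposition in terms of $(w,x_1,\dots,x_k)$. The histories are then exactly the tuples that begin with an initial state and satisfy these *unrolled* event laws.

## 3 Overhead and Signatures

We allow garbage collection to replace a scene by any equivalent one.

**Definition 4.** The *overhead* of a scene over $V$ is the least $|U\setminus V|$ such that some scene with vocabulary $U\supseteq V$ is $\equiv_V$-equivalent to it.

**Lemma 1.** *Let $N$ be the largest number of reachable states that agree on $V$ and are pairwise inequivalent under $\equiv_V$. Then the overhead is $\lceil\log_2N\rceil$.*

*Proof.* By bisimilarity, an equivalent scene with vocabulary $U$ contains an equivalent state for each of the $N$ states. These are distinct and agree on $V$, so $N\le 2^{|U\setminus V|}$.

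Conversely, take the quotient of the reachable states by $\equiv_V$, relating two classes if they have related members. This gives an equivalent Kripke model. Classes that agree on $V$ can be told apart with $\lceil\log_2N\rceil$ new variables. Boolean formulas can then describe the resulting assignments and relations. ∎

Counting histories shows that the overhead after a run is at most
$$|U_0|+|V_1^+|+\dots+|V_k^+|. \tag{1}$$

**Definition 5.** A *signature* is a pair $\Sigma=(\Gamma,C)$ of sets of boolean functions. In a *$\Sigma$-transformer*, the event law is a possibly empty conjunction of members of $\Gamma$ applied to variables and constants. The change laws are *$C$-terms*, built from variables and constants with members of $C$. We call $\Sigma$

- *affine* if $\Gamma$ consists of affine constraints and $C$ of parities;
- *binary* if $\Gamma$ consists of affine constraints of width 2 and $C$ of unary functions;
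- *separable* if one of the following rows applies.

| | all members of $\Gamma$ are | all members of $C$ are |
|---|---|---|
| S1 | AND-functions | AND-functions |
| S2 | negated OR-functions | OR-functions |
| S3 | constants | parities |
| S4 | affine constraints of width 1 | unary |

Every binary signature is affine. Hence every signature belongs to exactly one row of Table 1.

**Definition 6.** A class of transformers has *bounded* overhead if the following holds. For every $V$, every initial scene and every finite set of transformers for $V$ from the class, the runs using that set have overhead $O(1)$.

The class has *logarithmic* overhead if the same holds with $O(\log k)$ for runs of length $k$, and this order is attained by repeating one event on one initial scene. *Linear* overhead is defined in the same way with $k$ in place of $\log k$.

## 4 Affine Transformers

The reason why the sum bit leaves no trace is that three histories can be added to give a fourth.

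**Lemma 2.** *Let $\Sigma$ be affine. A run of $\Sigma$-transformers with plain observations, starting from any scene with $n$ states, has overhead at most $\lceil\log_2 n\rceil$.*

*Proof.* Write $h\sim\tilde h$ if two histories have the same initial state and the same final values on $V$. By Lemma 1 it suffices to show that this symmetric relation is a bisimulation.

Let $h\sim\tilde h$ and $hR_it$, and put $\tilde t:=\tilde h\oplus h\oplus t$. Its first component is that of $t$. It satisfies the unrolled event laws because they are affine, so it is a history. On the event variables observed by $i$, the histories $h$ and $t$ agree, hence so do $\tilde h$ and $\tilde t$. Thus $\tilde hR_i\tilde t$. Finally, each final value $f$ is a parity, so $f(\tilde t)=f(\tilde h)\oplus f(h)\oplus f(t)=f(t)$. Hence $t\sim\tilde t$. ∎

If the initial structure is affine too, we can collect the garbage after each step and allow epistemic event laws.

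**Definition 7.** A structure is *affine* if its states form an affine subspace $S$ and there are linear spaces $K_i$ with $R_i(s)=s\oplus K_i$ for all $s\in S$. We store it by a point of $S$ and bases of the spaces involved.

A transformer is *affine* if its observations are plain, its change laws are parities, and its event law is built from parities using $\land$, $\Box_i$ and $\Diamond_i$. Parities are given as explicit sums.

**Theorem 1.** *Apply an executable affine event to an affine scene with vocabulary $V$, and let $((V\cup Z,\theta,\Omega),s)$ be the result. Then*
$$\Big(\big(V,\ \exists Z\,\theta,\ \{\exists Z\,\exists Z'(\theta\land\theta'\land\Omega_i)\}_{i\in I}\big),\ s\cap V\Big)$$
*is an affine scene that is $\equiv_V$-equivalent to the result. It can be computed in polynomial time.*

*Proof.* Let $S$ and $K_i$ describe the given structure. For each formula $\varphi$ in the construction of $\theta^+$, let $A_\varphi\subseteq S\times\mathbb F_2^{V^+}$ contain the pairs $(t,y)$ such that $\varphi$ holds at $t$ when the event variables have the values $y$.

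We claim that $A_\varphi$ is empty or an affine subspace. This is clear for parities and is preserved by conjunction. Let $L:=K_i\times\{0\}$. Then $A_{\Diamond_i\varphi}=A_\varphi\oplus L$. Moreover, $A_{\Box_i\varphi}=\{z\mid z\oplus L\subseteq A_\varphi\}$. This set is $A_\varphi$ if $A_\varphi$ is nonempty and its direction space contains $L$, and it is empty otherwise. The claim follows.

So the new states form an affine subspace $A:=A_{\theta^+}$. Let $L_i$ contain the vectors $(t,y)$ in the direction space of $A$ such that $t\in K_i$ and $y$ vanishes on the variables observed by $i$. Then $R_i(z)=z\oplus L_i$ for all $z\in A$.

The change laws give an affine map $\pi:A\to\mathbb F_2^V$. If $\pi_0$ is its linear part, then
$$\pi(R_i(z))=\pi(z)\oplus\pi_0(L_i).$$
The right side depends only on $\pi(z)$. Hence the graph of $\pi$ is a bisimulation onto the affine structure with states $\pi(A)$ and spaces $\pi_0(L_i)$. Its states and edges are the images of those of the result, so it is the structure in the statement. We used polynomially many sums, intersections, images and inclusion tests of subspaces, and each can be done by Gaussian elimination. ∎

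An affine run from an affine scene over $V$ can thus be followed with $O(|I|\,|V|^2)$ bits stored between steps, however long it is.

**Corollary 1.** *The following problem is PSPACE-complete: given an affine scene over $V$, a finite set of affine events and a goal $\varphi\in\mathcal L(V)$, is there a run whose result satisfies $\varphi$?*

*Proof.* Guess the events one at a time and keep only the scene from Theorem 1. Evaluate $\varphi$ recursively, enumerating $t\oplus K_i$ for each modality. This takes nondeterministic polynomial space, so Savitch's theorem applies. Propositional STRIPS planning is PSPACE-hard [7]. It is the special case with one state, no event variables, conjunctions of literals as event laws and goals, and constants as change laws. ∎

For a converse, let $\mathcal P_i$ be the affine transformer in which agent $i$ may privately flip any propositions. It has event variables $q_p$ for $p\in V$, event law $\top$ and change laws $p:=p\oplus q_p$. Agent $i$ observes all $q_p$ and the other agents observe none.

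**Theorem 2.** *Let $(\mathcal F,s)$ be a scene whose relations are equivalences. It is $\equiv_V$-equivalent to an affine scene with vocabulary $V$ iff it and all the scenes $(\mathcal F,s)\times(\mathcal P_i,\varnothing)$ have overhead $0$.*

*Proof.* Left to right follows from Theorem 1. For the other direction, the quotient in Lemma 1 lets us assume that $\mathcal F$ has vocabulary $V$ and that all its states are reachable. Its relations are still equivalences.

Every state $(t,r)$ of $\mathcal F\times\mathcal P_i$ is reachable: go to $(t,0)$ and then take one step with an agent other than $i$. At $(t,r)$, the valuations that $i$ considers possible form the set $R_i(t)\oplus r$. The states $(t,0)$ and $(s,s\oplus t)$ both have valuation $t$, so they are equivalent by Lemma 1. Hence
$$R_i(t)=t\oplus K_i,\qquad\text{where } K_i:=R_i(s)\oplus s.$$
By reflexivity $0\in K_i$. For $z\in K_i$ we have $R_i(s\oplus z)=R_i(s)$, that is, $z\oplus K_i=K_i$. So $K_i$ is a linear space. The reachable states form the affine subspace $s\oplus\sum_iK_i$. ∎

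In particular, take any class of S5 events that includes the private flips. If all its runs from an S5 scene have overhead $0$, then up to equivalence they produce only affine scenes.

## 5 Separable and Binary Transformers

Two facts follow from Definition 5 by induction along a run.

- The unrolled event laws are affine constraints of width 1 if $\Sigma$ is separable, and of width 2 if $\Sigma$ is binary.
- In both cases there is one operation $*\in\{\land,\lor,\oplus\}$ such that every final value is a $*$-combination of literals and constants.

We apply $*$ to vectors componentwise.

**Lemma 3.** *Let $\Sigma$ be separable. Fix an initial scene and finitely many $\Sigma$-transformers with arbitrary observations. Then runs of length $k$ have overhead $O(\log k)$.*

*Proof.* The unrolled event laws only fix single variables. So the histories form a product $W\times X_1\times\dots\times X_k$, where $W$ is a set of initial states. The vector of final values has the form
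$$v_0(w)*v_1(x_1)*\dots*v_k(x_k)$$
for functions $v_j$ with values in $\{0,1\}^V$.

Let the *kind* of step $j$ consist of its transformer, $X_j$ and $v_j$, with the event variables under their original names. The number of kinds is bounded independently of $k$. Permuting the components of steps of the same kind preserves histories, relations and final values. Thus the $\equiv_V$-class of a history depends only on $w$ and on how often each event occurs among the steps of each kind. This leaves at most $|W|(k+1)^c$ classes, for a constant $c$. Apply Lemma 1. ∎

Oblivious agents cannot even count such occurrences.

**Lemma 4.** *Let $\Sigma$ be separable or binary. Every run of $\Sigma$-transformers with oblivious observations has overhead at most $|U_0|+(|V|+2)\,8^{|I|}$.*

*Proof.* The unrolled event laws form a satisfiable system of equations $q=c$ and $q\oplus r=c$. Link two variables if they occur in the same equation. Call a connected component *free* if it contains no variable of $U_0$ and no variable of an equation $q=c$. A free component has exactly two solutions, and they are complementary. Let $F$ contain one variable from each free component.

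The histories now correspond to the pairs $(w,e)\in W\times\{0,1\}^F$, where $W$ is the set of initial states that occur in a history. Every variable is a function of $w$ or a literal over $F$. Therefore $R_i$ is defined by a condition on the two initial states together with, for each $f\in F$, some of the three conditions
$$f\leftrightarrow f',\qquad f',\qquad\neg f'.$$
Put two members of $F$ in the same *block* if they have the same conditions for every agent. There are at most $8^{|I|}$ blocks.

The vector of final values is the $*$-combination of a vector $v_0(w)$ and one vector $v_G(e_G)$ for each block $G$, where $e_G$ is the restriction of $e$ to $G$. The *summary* of $e_G$ consists of $v_G(e_G)$ and two bits that say whether $e_G$ is all true and whether it is all false. Write $(w,e)\sim(w,\tilde e)$ if the summaries agree on all blocks. Such histories have the same final values.

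Suppose $(w,e)\sim(w,\tilde e)$ and $(w,e)R_i(u,d)$. On blocks where $i$ has the condition $f\leftrightarrow f'$, let $\tilde d_G:=\tilde e_G$. There $d_G=e_G$, so $d_G$ and $\tilde d_G$ have the same summary. On all other blocks let $\tilde d_G:=d_G$. Then $(u,d)\sim(u,\tilde d)$.

We also have $(w,\tilde e)R_i(u,\tilde d)$. The conditions $f\leftrightarrow f'$ hold by construction. The conditions $f'$ and $\neg f'$ apply to whole blocks, so they depend only on the summaries. Hence $\sim$ is a bisimulation, and counting its classes gives the bound. ∎

## 6 Transformers That Need Their Past

We begin with the carry bit, which shows that the linear term in (1) cannot be improved.

**Example 2.** Read the coins of $a$ and $b$ in Example 1 as binary numbers $m,n<2^k$, least significant digit first. All pairs $(m,n)$ are reachable, $a$ knows $m$, $b$ knows $n$, and $p$ holds iff $m+n\ge2^k$. Define
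$$\beta_0:=\bot,\qquad \alpha_j:=\Box_a(p\to\beta_j),\qquad \beta_{j+1}:=\Box_b(\neg p\to\alpha_j).$$
Then $\alpha_j$ holds iff $m\le j$, and $\beta_j$ holds iff $n\ge2^k-j$. This follows by induction from two observations. Given $m>0$, the least $n$ making $p$ true is $2^k-m$, and for $m=0$ there is none. Given $n$, the greatest $m$ making $p$ false is $2^k-1-n$.

So all states are inequivalent. Exactly $2^k(2^k+1)/2$ of them satisfy $\neg p$, and by Lemma 1 the overhead is $2k$.

The classification needs examples with weaker ingredients. In the next lemma $V=\{p\}$, and agents who are not mentioned have $\Omega_i^+=\top$.

**Lemma 5.** *For each transformer below there are an initial scene and an event whose $k$-fold repetition has at least the stated overhead. The first three have the change law $p:=y$, and $c$ is either constant.*

1. *Let $\nu$ be a function of two variables with exactly three satisfying assignments. Take $V^+=\{x,y\}$ and the event law $\nu(x,p)\land\nu(x,y)$, where $a$ observes $x$ and $b$ observes $y$. The overhead is at least $\lfloor(2k-1)/3\rfloor$.*
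2. *Take $V^+=\{x,y,u,v\}$ and the event law $(p\oplus x\oplus u=c)\land(x\oplus y\oplus v=c)$. Agent $a$ observes $x$ and assumes $\neg v$. Agent $b$ observes $y$ and assumes $\neg u$. The overhead is at least $k-1$.*
3. *Take $V^+=\{x,y\}$, the event law $p\oplus x=c$ and $\Omega_a^+:=(x\oplus y'=c)$. The overhead is at least $k$.*
4. *Take two event variables encoding events $0,1,2,3$, the event law $\top$ and no factual change. Let $\Omega_a^+$ describe the edges $0\to0$, $0\to1$, $1\to2$, $2\to2$, and $\Omega_b^+$ the loops at $0$ and $2$. The overhead is at least $\log_2(k+1)$.*

*Proof.* All initial scenes have $\Omega_i=\top$. In each part we count states and apply Lemma 1.

*Part 1.* Let $(\alpha,\beta)$ be the assignment that falsifies $\nu$. Call an $x$-variable *active* if it has value $\alpha$, and a $y$-variable active if it has value $\beta$. Start from the single state with $p\ne\beta$ and repeat the event in which $x$ and $y$ are inactive. The histories are the words $x_1y_1\dots x_ky_k$ without two adjacent active letters.

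Number the positions $0,\dots,2k-1$ from the right. Let $z_j$ mean that position $j$ is active, with $z_{-1}$ false. Agent $a$ observes the odd positions and $b$ the even ones. Put $\varphi_{-2}:=\varphi_{-1}:=\bot$ and $\varphi_0:=(p=\beta)$. For $0\le j\le2k-2$ let
$$\psi_j:=\Box_i(\varphi_j\to\varphi_{j-2}),\qquad\varphi_{j+1}:=\varphi_{j-1}\lor\psi_j,$$
where $i=a$ for even $j$ and $i=b$ for odd $j$. We show by induction that
$$\varphi_j\text{ expresses }z_j\lor z_{j-2}\lor\cdots\qquad\text{and}\qquad\psi_j\text{ expresses }z_{j-1}\lor z_{j+1}.$$
By hypothesis, $\varphi_j\land\neg\varphi_{j-2}$ says that $j$ is the least active position of its parity. If a neighbour of $j$ is active, then $i$ observes this and knows $\neg z_j$, so $\psi_j$ holds. Otherwise $i$ considers possible the history that keeps her own positions and makes $j$ the only active position of its parity, so $\psi_j$ fails. The claim for $\varphi_{j+1}$ follows.

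Now take the $2^{\lfloor(2k-1)/3\rfloor}$ histories whose active positions are among $3,6,9,\dots$ They agree on $p$, and each is reached by an $a$-step followed by a $b$-step. On these histories $\psi_{j-1}$ expresses $z_j$ for $j=3,6,9,\dots$, so they are pairwise inequivalent.

*Part 2.* Start with state law $\top$ and $p$ actually false. Repeat the event $x=y=0$, $u=v=c$. Write $y_0$ for the initial value of $p$. A history is an arbitrary word $y_0x_1y_1\dots x_ky_k$, since this determines all $u_j$ and $v_j$.

A $b$-step keeps $y_1,\dots,y_k$, chooses $y_0$ freely, and then sets $x_j$ to $y_{j-1}\oplus c$. An $a$-step keeps all $x_j$, chooses $y_0$ freely, and sets $y_j$ to $x_j\oplus c$ for $j\ge1$. Together they turn $(y_1,\dots,y_k)$ into $(d,y_1,\dots,y_{k-1})$, where $d$ can be either bit. So all $2^k$ values of $(y_1,\dots,y_k)$ are reachable. The formula $(\Box_b\Box_a)^mp$ expresses $y_{k-m}$ for $m<k$. Hence $2^{k-1}$ inequivalent reachable states agree on $p$.

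*Part 3.* Use the initial scene of Part 2 and repeat the event $x=c$, $y=0$. The histories are the words $y_0\dots y_k$, and $b$ reaches all of them. An $a$-step replaces $y_j$ by $y_{j-1}$ for $j\ge1$ and chooses $y_0$ freely. Thus $\Box_a^mp$ expresses $y_{k-m}$ for $m\le k$, and all $2^{k+1}$ histories are inequivalent.

*Part 4.* Start from one state and repeat event $0$. At a word over $\{0,1,2\}$, the formula $\Box_b\bot$ holds iff the word contains a $1$. An $a$-step produces such a word iff it uses up at least one $0$. Let $\chi_0:=\top$ and $\chi_{m+1}:=\Diamond_a(\Box_b\bot\land\chi_m)$. By induction, $\chi_m$ holds iff there are at least $m$ zeros. From $0^k$, agent $a$ reaches words with any number of zeros from $0$ to $k$. ∎

Varying the actual events in Parts 1–3 gives exponentially many inequivalent scenes. So in these cases any data structure that can answer all queries from $\mathcal L(V)$ needs linearly many bits in the worst case.

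## 7 The Classification

It remains to build the transformers of Lemma 5 from a given signature. There are three ways to obtain an event law that $\Gamma$ does not contain.

**Definition 8.** A signature $(\Gamma,C)$ *enforces* a boolean function $\rho$ if one of the following holds.

- *Hiding:* $\rho$ is obtained from a member of $\Gamma$ by fixing some arguments to constants and quantifying others existentially.
- *Delay:* $\rho$ is equivalent to $\lambda(\tau)$, where $\tau$ is a $C$-term and $\lambda$ is a literal obtained from a member of $\Gamma$ by fixing all arguments but one.
- *Flag:* $\rho$ is $\neg(x\land y)$, and both $\land$ and $\lor$ are given by $C$-terms.

**Lemma 6.** *Suppose $\Sigma$ enforces the function used in the event law of Part 1, 2 or 3 of Lemma 5. Then the lower bound of that part also holds for a $\Sigma$-transformer with the same observation formulas, possibly over a larger $V$. The number of initial states is unchanged.*

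*Proof.* The event law is a conjunction of instances of $\rho$.

For hiding, turn the quantified variables of each instance into new event variables. They occur in no observation and no change law, so forgetting them is a bisimulation onto the old histories. The actual value of $p$ never changes, so the repeated event can use the same witnesses at every step.

For delay, write the instances as $\lambda(\tau_m)$. Add propositions $r_m$ to $V$, let $\delta:=\bigwedge_m\lambda(r_m)$, and make $\delta$ true in all initial states. Use $\delta$ as the event law and add the change laws $r_m:=\tau_m$. Each step now checks the old event law of the previous step.

For a flag, which only occurs in Part 1, add a proposition $r$ that is initially false. Use the event law $\top$, add $r:=r\lor(x\land p)\lor(x\land y)$, and let $\delta:=\neg r$.

In the last two cases, the old histories are exactly the new histories whose final values satisfy $\delta$, with the same relations. They agree on the added propositions, and reachable ones remain reachable. A formula that separated two of them still does so once each $\Box_i\varphi$ is recursively replaced by $\Box_i(\delta\to\varphi)$. Apply Lemma 1. ∎

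The next lemma collects versions of standard facts from [17] and [8]; for (a) compare Lemma 5.30 of [8]. We prove them in the form needed here.

**Lemma 7.**

(a) *If $\gamma$ is not an affine constraint, then hiding yields a function of two variables with exactly three satisfying assignments.*

(b) *If $\gamma$ is an affine constraint but does not have width $m-1$, then hiding yields an equation $x_1\oplus\dots\oplus x_m=c$.*

(c) *By fixing arguments, a non-constant function yields a literal and a non-monotone function yields $\neg$. A function that is not a parity yields a conjunction or disjunction of two literals in different variables.*

(d) *By fixing and identifying arguments, a monotone function yields $\lor$ unless it is an AND-function, and yields $\land$ unless it is an OR-function.*

*Proof.* (a) Among the non-affine relations obtainable by hiding, let $Q$ have the fewest coordinates. Fix its last coordinate to get $Q_0$ and $Q_1$. These two relations and the projection $Q_0\cup Q_1$ are affine.

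If one of $Q_0,Q_1$ is empty, or they are equal, then $Q$ is affine. If both are proper subsets of their union, each contains at most half of it. They are then complementary hyperplanes of the union, and again $Q$ is affine. So, up to swapping $0$ and $1$, we have $\varnothing\ne Q_0\subsetneq Q_1$.

Let $J$ be a minimal set of coordinates on which their projections differ. It is nonempty. Choose $j\in J$ and a tuple $w$ in the projection of $Q_1$ but not in that of $Q_0$. By minimality, flipping coordinate $j$ of $w$ gives a tuple in the projection of $Q_0$, and hence in both. Fix the coordinates in $J\setminus\{j\}$ as in $w$, keep $j$ and the last coordinate, and quantify the rest. Exactly three pairs remain.

(b) Note that $\gamma$ is satisfiable, since $\bot$ has width $0$. Call an equation *short* if it is a sum of equations implied by $\gamma$, each with fewer than $m$ variables. Some implied equation is not short. Choose one whose set $J$ of variables is as small as possible. Then $|J|\ge m$.

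No implied equation has a nonempty proper subset of $J$ as its variables. Otherwise the chosen equation would be a sum of two implied equations with fewer variables, and hence short. So the projection of $\gamma$ to $J$ is defined by the chosen equation alone. Fix all but $m$ of its variables.

(c) For the first two claims, take two assignments that differ in one variable and witness the failure of constancy or monotonicity. For the third, write the function as a multilinear polynomial over $\mathbb F_2$. Among its monomials of degree at least two, choose one of least degree. Set the variables outside it to $0$ and all but two inside it to $1$. What remains is $xy$ plus a parity, which has one or three satisfying assignments.

(d) A monotone function that is not an AND-function has two distinct minimal satisfying sets $s$ and $t$. Make $s\cap t$ true and everything outside $s\cup t$ false. Replace the variables in $s\setminus t$ by $x$ and those in $t\setminus s$ by $y$. This gives $x\lor y$. The other claim is dual. ∎

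We can now prove the classification.

**Theorem 3.** *Let there be at least two agents and let $\Sigma$ be any signature.*

(i) *The classes of $\Sigma$-transformers with plain, oblivious and arbitrary observations have the overhead given in Table 1.*

(ii) *All runs of $\Sigma$-transformers with plain observations from one-state scenes have overhead $0$ iff $\Sigma$ is affine.*

*Proof.* For (i), the upper bounds are (1) and Lemmas 2, 3 and 4. Plain observations are a special case of oblivious ones, so upper bounds pass to the left in the table and lower bounds to the right. We give one lower bound for each row. In rows 2–4, Lemma 6 reduces this to enforcing a suitable function.

*Row 1.* The transformer in Part 4 of Lemma 5 is a $\Sigma$-transformer for every $\Sigma$.

*Row 2.* Since S4 fails, some member of $\Gamma$ does not have width 1. By Lemma 7(b), $\Sigma$ enforces an equation in two variables. Use Part 3 of Lemma 5.

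*Row 3.* We enforce an equation in three variables and use Part 2 of Lemma 5. If some member of $\Gamma$ does not have width 2, then Lemma 7(b) applies. Otherwise, since $\Sigma$ is not binary, $C$ contains a parity that depends on at least two variables. Fixing arguments gives $f(x,y)=x\oplus y\oplus d$, and $f(f(x,y),z)=x\oplus y\oplus z$. Since S3 fails, some member of $\Gamma$ is non-constant and yields a literal. Now use delay.

*Row 4.* We enforce a function $\nu$ as in Part 1 of Lemma 5. If $\Gamma$ contains a non-affine constraint, then Lemma 7(a) applies. So assume that all members of $\Gamma$ are affine. Then some $f\in C$ is not a parity, and one of four cases holds.

- Some member of $C$ is not monotone. By Lemma 7(c), $C$-terms give negation and a conjunction or disjunction of two literals. Hence they give $\land$ and $\lor$, and we use a flag.
- All members of $C$ are monotone, one is not an AND-function and one is not an OR-function. By Lemma 7(d) we can again use a flag.
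- All members of $C$ are AND-functions. Then $f$ yields $\land$. Since S1 fails, some $\gamma\in\Gamma$ is not an AND-function. If $\gamma$ were monotone, it would yield $x\lor y$ by Lemma 7(d). This is impossible, because fixing and identifying arguments preserves affine constraints. So $\gamma$ yields negation, and delay enforces $\neg(x\land y)$.
- All members of $C$ are OR-functions. Then $f$ yields $\lor$. Since S2 fails, there is $\gamma\in\Gamma$ such that $\gamma(\neg x_1,\dots,\neg x_n)$ is not an AND-function. As in the previous case this function yields negation, so $\gamma$ yields a positive literal. Delay enforces $x\lor y$.

For (ii), affine signatures have overhead $0$ by Lemma 2. Suppose $\Sigma$ is not affine. If it is not separable, then row 4 applies, and its lower bound starts from one state. If it is separable, then $C$ yields $\land$ or $\lor$. In the first case take the event law $\top$ and $p:=x\land y$, where $a$ observes $x$ and $b$ observes $y$. After one step from a reflexive one-state scene, the events $\varnothing$ and $\{x\}$ give reachable states that agree on $p$ and disagree on $\Box_a\neg p$. So the overhead is positive. The second case is dual. ∎

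**Example 3.** In the Sally-Anne task of [10], reverse the meaning of the event variable, so that $q$ says that Anne leaves the marble alone. Her action becomes $t:=t\land q$, and Sally assumes $q$. All other change laws are constants and all event laws are $\top$. This is case S1, so the overhead stays bounded however often the four events of the story recur. If the signature also allows announcing a negative literal, such as "the marble is not in the basket", it moves to the last row of Table 1.

## 8 Related and Future Work

We have classified the number of variables that symbolic updates need in the worst case. The framework of [10] is developed further in [11], and its model checking problem is PSPACE-complete [1]. Van der Meyden [16] uses conditional independence to reduce a model before checking a given formula. Our reductions preserve all formulas over $V$ at once and come with matching lower bounds. We know of no earlier classification of this kind by connectives.

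The closest work concerns iterated updates. Sadzik [18] showed that updates with boolean preconditions and no factual change can produce infinitely many non-bisimilar models, and characterized the event frames on which this cannot happen. Part 4 of Lemma 5 is a counting example in that spirit. The permutation argument in Lemma 3 adapts the observation that such updates commute [14]. Klein and Rendsvig [13] showed that with postconditions it is undecidable whether an iterated boolean update has a periodic orbit. This is one reason to classify signatures. An individual transformer may of course do better than its row of Table 1.

The sum of three histories in Lemma 2 is Mal'tsev's argument for permuting congruences [15]. Affine constraints are also the tractable case of boolean counting problems [8]. Treating all three-element relations alike by calling one value on each side active follows the correspondence between implications and bipartite independent sets in [9].

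Epistemic planning is decidable for boolean preconditions and postconditions, and undecidable with factual change already at modal depth one [5]. Corollary 1 instead restricts the connectives and leaves the depth free. The relations of an affine structure commute, and Lemma 4 of [6] states that contracted S5 models with commuting relations have size bounded in the numbers of agents and propositions. That statement does not hold as it stands: Example 2 has commuting relations, two agents, one proposition and $4^k$ inequivalent states. The formulas in that example follow the classical argument, due to Tarski, that $\mathrm{S5}\times\mathrm{S5}$ is not locally finite; see [12].

Several questions remain. We have not classified signatures with epistemic event laws, nor other restrictions on observations. We also counted variables rather than BDD nodes. Finally, it would be useful to add the elimination of Theorem 1 to SMCDEL [11] and to compare it with BDDs on protocols built from coins and exclusive or.

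## References

1. Behnke, G., Gattinger, M., Ghosh, A., Wang, H.: Comparing state-representations for DEL model checking. arXiv:2511.22382 (2025)
2. van Benthem, J., van Eijck, J., Gattinger, M., Su, K.: Symbolic model checking for Dynamic Epistemic Logic — S5 and beyond. Journal of Logic and Computation 28(2) (2018)
3. van Benthem, J., van Eijck, J., Kooi, B.: Logics of communication and change. Information and Computation 204(11) (2006)
4. Blackburn, P., de Rijke, M., Venema, Y.: Modal Logic. Cambridge University Press (2001)
5. Bolander, T., Charrier, T., Pinchinat, S., Schwarzentruber, F.: DEL-based epistemic planning: Decidability and complexity. Artificial Intelligence 287 (2020)
6. Burigana, A., Felli, P., Montali, M., Troquard, N.: A semantic approach to decidability in epistemic planning (extended version). arXiv:2307.15485 (2023)
7. Bylander, T.: The computational complexity of propositional STRIPS planning. Artificial Intelligence 69 (1994)
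8. Creignou, N., Khanna, S., Sudan, M.: Complexity Classifications of Boolean Constraint Satisfaction Problems. SIAM (2001)
9. Dyer, M., Goldberg, L.A., Jerrum, M.: An approximation trichotomy for Boolean #CSP. arXiv:0710.4272 (2007)
10. Gattinger, M.: Towards symbolic factual change in DEL. arXiv:1912.10717 (2019)
11. Gattinger, M.: New Directions in Model Checking Dynamic Epistemic Logic. PhD thesis, University of Amsterdam, ILLC DS-2018-11 (2018)
12. Henkin, L., Monk, J.D., Tarski, A.: Cylindric Algebras, Part I. North-Holland (1971)
13. Klein, D., Rendsvig, R.K.: Convergence, continuity and recurrence in dynamic epistemic logic. LORI 2017, arXiv:1709.00359
14. Löwe, B., Pacuit, E., Witzel, A.: DEL planning and some tractable cases. LORI 2011
15. Mal'tsev, A.I.: On the general theory of algebraic systems. Matematicheskii Sbornik 35 (1954)
16. van der Meyden, R.: Optimizing epistemic model checking using conditional independence. arXiv:1610.03935 (2016)
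17. Post, E.L.: The Two-Valued Iterative Systems of Mathematical Logic. Princeton University Press (1941)
18. Sadzik, T.: Exploring the iterated update universe. ILLC report PP-2006-26 (2006)
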